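\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\app}[2]{\bigskip\setcounter{equation}{0}%
\renewcommand{\theequation}{#1.\arabic{equation}}%
\noindent{\bf APPENDIX #1: #2.}}

\begin{document}

\begin{center}
{\LARGE\bf Disturbance Observer-Based Boundary Control of a\\[0.4ex]
Stochastic Heat Equation from One Pointwise\\[0.4ex]
Measurement, for Scalar Noise of Any Intensity}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} We study an anti-stable heat equation on an interval, with spatially constant multiplicative white noise and a Neumann actuator disturbed by the output of a known observable exogenous system. Wu, Zhou, Deng and Guo stabilized this system by state feedback under a smallness condition on the noise, and left output feedback from pointwise measurement open. We solve that problem and remove the smallness condition. Only the temperature at the uncontrolled end is measured, without measurement error. For any bound on the noise intensity, a linear time-periodic controller of the same order as the exogenous system makes the state and the disturbance estimation error decay at any prescribed exponential rate, in any prescribed moment and almost surely. One non-periodic controller does this for all bounded intensities, rates and moments at once. We also prove that, for any fixed finite set of point sensors, no linear time-invariant feedback of any order stabilizes the equation in mean square once the noise is large enough.

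\medskip
\noindent{\bf Keywords:} Stochastic heat equation; boundary control; disturbance rejection; output feedback; periodic feedback.

\medskip
\noindent{\bf AMS subject classifications:} 35K05, 60H15, 93B52, 93E15.

\section{Introduction}

A controlled diffusion process may be exposed to a structured signal entering with the actuator and, at the same time, to random fluctuations of its reaction rate. Disturbance observer-based control (DOBC) estimates and cancels the first perturbation. The second makes the estimation difficult, since an observer cannot copy a noise that it does not measure.

Wu, Zhou, Deng and Guo \cite{WZDG} combined DOBC with backstepping for a stochastic heat equation. They proved mean square and almost sure exponential stability when the constant noise intensity $\sigma$ satisfies
\begin{equation}\label{small}
|\sigma|<\min\big\{\mu_c^{-1/2},\sqrt{2(c-1)/3}\big\}.
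\end{equation}
Here $c$ is the backstepping parameter and $\mu_c$ comes from a Lyapunov equation for the observer. They note that tuning makes this bound large for one two-dimensional exogenous system. Their controller uses a boundary value and two weighted integrals of the whole state, and their concluding section asks for a design using pointwise measurement only.

Later work on stochastic parabolic equations has followed two lines. Internal state feedback gives arbitrary decay rates with no smallness condition on the noise, for several classes of noise; see Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP}, Hern\'andez-Santamar\'ia and Peralta \cite{HP}, and Azmi, von der Heydt and Rodrigues \cite{AHR}. The observer discussed in \cite{AHR} does not cover unmeasured multiplicative noise. Finite-dimensional observer-based boundary controllers are constructed by Wang, Katz and Fridman \cite{WKF} and by Wang and Fridman \cite{WF}. These controllers are time-invariant and allow nonlinear noise, but its intensity is limited by matrix inequalities. None of these five papers concerns the rejection of an exogenous boundary disturbance.

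For the system of \cite{WZDG}, we obtain the following results.
a)~The single measurement $y(0,t)$ suffices for stabilization and disturbance rejection. Condition (\ref{small}) is not needed, the intensity may be any bounded progressively measurable process, the exogenous system may be any observable one, and the decay rate and the moment can be prescribed (Theorem \ref{main}).
b)~If periodicity is given up, the controller need not know a bound for the intensity, and the decay is faster than every exponential (Theorem \ref{universal}).
c)~For linear time-invariant feedback from a fixed finite set of point sensors, mean square stabilization does require a bound on the noise (Theorem \ref{lti}).

Several tools are taken from earlier work. Removing scalar noise by rescaling is classical, and was used for boundary stabilization by Munteanu \cite{Mun}. Stabilization by a time-varying output gain is Brockett's problem \cite{Bro}; see \cite{AeW,ArW} for finite-dimensional results. The value $y(0,t)$ is a flat output of the heat equation \cite{LMR}, and its impulse response is an infinite convolution of exponential densities \cite{HW,Kent}. The main new step for a) and b) is Lemma \ref{read}, which makes one output sample report the recent disturbance, at a cost that does not depend on the accuracy. The proof of c) starts from a stochastic small-gain inequality of the kind used in \cite{HiP}, and continues with a study of the zeros of a characteristic function.

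Section \ref{S2} formulates the problem. Section \ref{S3} gives the design and the main results, Section \ref{S4} an example, and Section \ref{S5} some concluding remarks. The proofs are in the appendices.

\section{Problem formulation and preliminaries}\label{S2}

Let $H=L^2(0,1)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|_H$, and let $\|\cdot\|_\infty$ denote a supremum norm. Let $B$ be a scalar Brownian motion on a filtered probability space $(\Omega,\F,\{\F_t\},P)$ satisfying the usual conditions. From now on, $c$ denotes a constant that may change from line to line. The plant is
\begin{equation}\label{plant}
\left\{\begin{array}{l}
dy(x,t)=[y_{xx}(x,t)+a(x)y(x,t)]dt+\sigma(t)y(x,t)dB(t),\quad 0<x<1,\\
y_x(0,t)=0,\qquad y_x(1,t)=u(t)+w(t),\qquad y(\cdot,0)=y_0,\\
\dot\xi(t)=A\xi(t),\qquad w(t)=C\xi(t).
\end{array}\right.
\end{equation}
The real function $a\in L^2(0,1)$ and the matrices $A\in\R^{n\times n}$, $C\in\R^{1\times n}$ are known. The initial values $y_0\in H$ and $\xi(0)\in\R^n$ are unknown and $\F_0$-measurable. The intensity $\sigma$ is a real progressively measurable process bounded by a deterministic constant. Neither $\sigma$ nor $B$ is measured. We keep the assumption of \cite{WZDG} on the exogenous system.

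\medskip
{\bf Assumption (A1).} The pair $(A,C)$ is observable.

\begin{definition}
A solution of (\ref{plant}) is an adapted process with paths in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);H^1(0,1))$ such that, for all $\varphi\in H^1(0,1)$ and $t\ge0$,
$$
(y(\cdot,t),\varphi)=(y_0,\varphi)+\int_0^t\big[(ay,\varphi)-(y_x,\varphi')+(u+w)\varphi(1)\big]ds+\int_0^t\sigma\,(y,\varphi)\,dB .
$$
\end{definition}

We use the following Sturm--Liouville facts \cite[Section 1.1]{FY}. Let $\psi(\cdot,z)$ solve
$$
\psi_{xx}+a\psi=z\psi,\qquad \psi(0,z)=1,\qquad \psi_x(0,z)=0 .
$$
Then $\psi$ and $\psi_x$ are entire in $z$, and, uniformly in $x$ as $|\zeta|\to\infty$,
\begin{equation}\label{asym}
\psi(x,\zeta^2)=\cosh\zeta x+O\big(|\zeta|^{-1}e^{|{\rm Re}\,\zeta|x}\big),\qquad
\psi_x(x,\zeta^2)=\zeta\sinh\zeta x+O\big(e^{|{\rm Re}\,\zeta|x}\big).
\end{equation}
Fix $\nu\in\R$ so that the Neumann eigenvalues $\lambda_0<\lambda_1<\cdots$ of $-\partial_x^2-a+\nu$ are positive. These eigenvalues are simple. Together with suitably signed orthonormal eigenfunctions $\phi_j$, they satisfy
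\begin{equation}\label{eig}
\lambda_j=\pi^2j^2+O(1),\qquad \|\phi_j-\sqrt2\cos(j\pi\,\cdot)\|_\infty=O(1/j),\qquad \phi_j(0)\phi_j(1)\ne0 .
\end{equation}
Let $S(t)$ be the semigroup with $S(t)\phi_j=e^{-\lambda_jt}\phi_j$. For $t>0$ put
$$
\beta(t)=\sum_{j\ge0}\phi_j(1)e^{-\lambda_jt}\phi_j\in C[0,1],\qquad K(t)=\beta(t)\big|_{x=0},
$$
and put $K(t)=0$ for $t\le0$. The function $\beta$ is holomorphic on ${\rm Re}\,t>0$ with values in $C[0,1]$, and $\int_0^\infty\|\beta(t)\|_\infty dt<\infty$. For a finite set $I$ of nonnegative integers, define
$$
P_I(s)=\prod_{j\in I}(1+s/\lambda_j),\qquad \Pi(s)=\prod_{j\ge0}(1+s/\lambda_j).
$$
Let $\tau_0,\tau_1,\dots$ be independent exponential random variables with means $1/\lambda_j$. They live on an auxiliary space, unrelated to $B$, with probability $\mathsf P$ and expectation $\mathsf E$. The next lemma is a form of a classical fact \cite{HW,Kent}.

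\begin{lemma}\label{kernel}
The function $K$ belongs to $C^\infty(\R)$ and is positive on $(0,\infty)$. There is $k_*>0$ such that, for every finite $I$, the function $k_*^{-1}P_I(\partial_t)K$ is the probability density of $\sum_{j\notin I}\tau_j$. Moreover, $\Pi(s)\le ce^{c\sqrt s}$ for $s\ge0$.
\end{lemma}

{\bf Proof.} See Appendix A.

\section{Output feedback DOBC design and main results}\label{S3}

Fix $T>0$ such that $(e^{AT},C)$ is observable. Under (A1) every small $T$ qualifies, because $A$ is then a polynomial in $e^{AT}$. The controller is
\begin{equation}\label{ctrl}
\left\{\begin{array}{ll}
u(t)=g(t)y(0,t)-C\widehat\xi(t),&\\[0.5ex]
\dot{\widehat\xi}(t)=A\widehat\xi(t),& t\ne kT,\\[0.5ex]
\widehat\xi(kT)=\widehat\xi(kT-)+L\,y(0,kT),& k=1,2,\dots
\end{array}\right.
\end{equation}
Here $L\in\R^n$, and $g$ is a deterministic, smooth, $T$-periodic function that vanishes near the multiples of $T$. The initial value $\widehat\xi(0)$ is any $\F_0$-measurable vector. The estimation error is $\eta=\xi-\widehat\xi$.

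The memoryless term in (\ref{ctrl}) commutes with the noise. Indeed, let
\begin{equation}\label{rho}
\rho(t)=\exp\Big(\nu t+\int_0^t\sigma\,dB-\frac12\int_0^t\sigma^2ds\Big).
\end{equation}
By It\^o's product rule, $y$ solves (\ref{plant}), (\ref{ctrl}) on $[0,T]$ if and only if $v=y/\rho$ solves, path by path,
\begin{equation}\label{det}
\left\{\begin{array}{l}
v_t=v_{xx}+(a-\nu)v,\qquad v(\cdot,0)=v_0,\\
v_x(0,t)=0,\qquad v_x(1,t)=g(t)v(0,t)+f(t),
\end{array}\right.
\end{equation}
with $v_0=y_0$ and $f=C\eta/\rho$. This $f$ is rough and is no longer generated by an exogenous system. We therefore study (\ref{det}) for arbitrary $v_0\in H$ and $f\in L^\infty(0,T)$, and write
$$
\N=|v_0|_H+\|f\|_\infty .
$$

Let $g\in C_c^\infty(0,T)$. Since $\|\varphi\|_\infty^2\le\varepsilon|\varphi'|_H^2+c_\varepsilon|\varphi|_H^2$ for every $\varepsilon>0$, Lions' theorem gives a unique weak solution of (\ref{det}). Expansion in the $\phi_j$ gives
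\begin{equation}\label{duh}
v(\cdot,t)=S(t)v_0+\int_0^t\beta(t-s)\big[g(s)v(0,s)+f(s)\big]ds .
\end{equation}
At $x=0$ this is a Volterra equation with the bounded kernel $K$. Hence $v(\cdot,t)\in C[0,1]$ for $t>0$, and Gronwall's inequality yields
\begin{equation}\label{apriori}
|v(0,T)|+\sup_{0\le t\le T}\big(|v(\cdot,t)|_H+|g(t)v(0,t)|\big)\le c_g\N .
\end{equation}
The solution depends causally and continuously on $(v_0,f)$. Solving one period at a time, we see that the closed loop (\ref{plant}), (\ref{ctrl}) has a unique solution.

Let $v^\circ$ be the solution of (\ref{det}) with $g=0$, and set $q(t)=v^\circ(0,t)$. By Lemma \ref{kernel}, $q$ is smooth on $(0,T]$, and each of its derivatives is $O(\N)$ on compact subsets of $(0,T]$.

In the next three lemmas $T>0$ is arbitrary, and the gain $g$ does not depend on $(v_0,f)$. The first lemma shows that $g$ can act as any distribution supported at one instant.

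\begin{lemma}\label{impulse}
Let $0<t_0<T$, and let $\gamma[\varphi]=\sum_{r=0}^m\gamma_r\varphi^{(r)}(t_0)$ with real $\gamma_r$. For every $\delta>0$ there is $g\in C_c^\infty(0,T)$ such that
$$
\big\|v(\cdot,T)-v^\circ(\cdot,T)-\gamma[\beta(T-\cdot)q]\big\|_\infty\le\delta\N .
$$
\end{lemma}

{\bf Proof.} See Appendix B.

\begin{lemma}\label{contract}
For every $\varepsilon>0$ there is $g\in C_c^\infty(0,T)$ such that $|v(\cdot,T)|_H\le\varepsilon|v_0|_H$ when $f=0$.
\end{lemma}

{\bf Proof.} See Appendix C.

\medskip
The gain of Lemma \ref{contract} may amplify the disturbance strongly. The observer therefore needs a sample that is almost insensitive to the state. In the following lemma, it is essential that $M$ does not depend on $\delta$.

\begin{lemma}\label{read}
Let $0<\theta<T$. There is $M\ge1$ with the following property. For every $\delta>0$ there is $g\in C_c^\infty(0,T)$ such that
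$$
|v(\cdot,T)|_H\le M\N,\qquad
\Big|v(0,T)-\int_{T-\theta}^TK(T-s)f(s)\,ds\Big|\le\delta\N .
$$
\end{lemma}

{\bf Proof.} See Appendix D.

\medskip
We use Lemma \ref{contract} in the first half of each period and Lemma \ref{read} in the second. The sample is then a positively weighted average of $C\eta$ over a window of length $\theta$, and the noise changes it only by a relative amount of order $\sqrt\theta$. To state the result, put
$$
X(t)=|y(\cdot,t)|_H+|\eta(t)|,\qquad X^*(t)=\sup_{s\ge t}\big(X(s)+|u(s)+w(s)|\big).
$$

\begin{theorem}\label{main}
Suppose that (A1) holds, and let $\bar\sigma>0$, $p\ge1$ and $\mu>0$ be arbitrary. There are $g$ and $L$ as in (\ref{ctrl}), and a constant $\Gamma\ge1$, such that for every progressively measurable $\sigma$ with $|\sigma|\le\bar\sigma$ and all initial values, the unique solution of (\ref{plant}), (\ref{ctrl}) satisfies
\begin{equation}\label{moment}
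\E\big[X^*(t)^p\,\big|\,\F_0\big]\le\Gamma^pe^{-p\mu t}X(0)^p,\qquad t\ge0,
\end{equation}
and
\begin{equation}\label{as}
\limsup_{t\to\infty}\frac1t\log X^*(t)\le-\mu\qquad\mbox{almost surely.}
\end{equation}
\end{theorem}

{\bf Proof.} See Appendix E.

\medskip
For $p=2$ and square integrable initial values, this gives both kinds of stability proved in \cite{WZDG}. Changing the gains from time to time removes the need to know $\bar\sigma$.

\begin{theorem}\label{universal}
Suppose that (A1) holds. There is a controller of the form (\ref{ctrl}), with a smooth gain $g$ that need not be periodic or bounded and with gains $L_k$ in place of $L$, that depends only on $a,A,C,T$ and has the following property. For all $\bar\sigma>0$, $p\ge1$ and $\mu>0$ there is $\Gamma$ such that (\ref{moment}) holds whenever $|\sigma|\le\bar\sigma$. In particular, $t^{-1}\log X^*(t)\to-\infty$ almost surely for every bounded intensity.
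\end{theorem}

{\bf Proof.} See Appendix F.

\medskip
We now turn to time-invariant designs. Given points $0\le x_0<\dots<x_m\le1$, consider
\begin{equation}\label{conv}
u(t)=\sum_{i=0}^m\Big[J_i\,y(x_i,t)+\int_0^tk_i(t-s)y(x_i,s)\,ds\Big],
\end{equation}
where $J_i\in\R$ and the $k_i$ are real, measurable and exponentially bounded. This class contains every finite-dimensional linear time-invariant controller started at rest. It also contains those governed by a $C_0$-semigroup with bounded input and output operators.

\begin{theorem}\label{lti}
There is $\sigma_*<\infty$, depending only on $a$ and $x_0,\dots,x_m$, with the following property. Let $w=0$, and let $\sigma$ be a constant with $|\sigma|\ge\sigma_*$. Then for every feedback (\ref{conv}) there is a deterministic $y_0\in H$ such that
$$
\int_0^\infty\E|y(\cdot,t)|_H^2\,dt=\infty .
$$
In particular, no feedback (\ref{conv}) gives mean square exponential stability.
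\end{theorem}

{\bf Proof.} See Appendix G.

\begin{remark}
Theorem \ref{lti} shows that time dependence is necessary in Theorem \ref{main} if the controller is to be linear, in the sense that no law (\ref{conv}) can replace (\ref{ctrl}). It says nothing about nonlinear controllers, distributed measurements, or stability in the almost sure sense alone.
\end{remark}

\section{An example}\label{S4}

The simulation in \cite{WZDG} uses
$$
a=4\pi^2+1.005,\qquad A=\begin{bmatrix}0&2\\-2&0\end{bmatrix},\qquad C=[1,0],\qquad\sigma=0.1 .
$$
For these $a,A,C$, Theorem \ref{main} with $T=\pi/4$ gives a second order controller for any $\sigma$. We show that the threshold in Theorem \ref{lti} is explicit here: {\it if $a\ge0$ is constant and the only sensor is $y(0,t)$, one may take $\sigma_*=\sqrt2\,\pi$.}

Suppose that $\sigma^2\ge2\pi^2$ and that some feedback (\ref{conv}) makes the integral in Theorem \ref{lti} finite for all $y_0$. Steps 1 and 2 of Appendix G give continuous real functions $p_1,p_0$ on $(0,\infty)$ such that
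$$
F_s(a+\zeta^2)=p_1(s)\,\zeta\sinh\zeta-p_0(s)\ne0\qquad\mbox{if }|a+\zeta^2-s|^2\le2\sigma^2s .
$$
For large $s$, $p_1$ is positive and $p_0/p_1$ is bounded. Take $\alpha\ge0$, $s=a+\pi^2+\alpha^2$, and $\zeta=\alpha+i\vartheta$ with $0\le\vartheta\le\pi$. Then $F_s(a+\zeta^2)\neq0$, because
$$
|a+\zeta^2-s|^2=(\pi^2+\vartheta^2)^2+4\alpha^2\vartheta^2\le4\pi^2(\pi^2+\alpha^2)\le2\sigma^2s .
$$
Define $\vartheta(\alpha)\in(\pi/2,\pi)$ by $-\tan\vartheta/\vartheta=\tanh\alpha/\alpha$, where the right side is $1$ at $\alpha=0$. This function is continuous and increases to $\pi$. On the curve $\zeta=\alpha+i\vartheta(\alpha)$, the number $\zeta\sinh\zeta$ is real and tends to $-\infty$. On the curve $\zeta=\alpha$ it tends to $+\infty$. So $F_s(a+\zeta^2)$ has opposite signs on the two curves for large $\alpha$, and by continuity for all $\alpha\ge0$. At $\alpha=0$ it is real on the whole segment $\zeta=i\vartheta$, $0\le\vartheta\le\vartheta(0)$. It must vanish on that segment, which is a contradiction.

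\section{Concluding remarks}\label{S5}

One boundary measurement and a linear periodic controller give stabilization and disturbance rejection for (\ref{plant}), at any rate and for any bound on the noise intensity. Linear time-invariant feedback from a fixed finite set of point sensors cannot do so in mean square.

The positive results are existence results. The gains constructed are large and oscillatory, and we give no estimate for them, for $\Gamma$, or for the sensitivity to errors in the model or the measurement. The proofs also use the fact that $\sigma$ does not depend on $x$. Quantitative designs and spatially varying noise are not treated here.

\app{A}{Proof of Lemma \ref{kernel}}
Put $D(s)=\psi_x(1,s+\nu)$. Its zeros are the points $-\lambda_j$. Green's formula gives
\begin{equation}\label{green}
(s+\lambda_j)\,(\psi(\cdot,s+\nu),\phi_j)=D(s)\phi_j(1).
\end{equation}
Since $\psi(\cdot,\nu-\lambda_j)=\phi_j/\phi_j(0)$, the zeros are simple. By (\ref{asym}), $D$ has order $1/2$ and is positive for large $s$. Hadamard's theorem therefore gives $D=\Pi/k_*$ with $k_*>0$, and (\ref{asym}) gives the bound on $\Pi$.

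For $s\ge0$, by (\ref{green}), the continuous functions $\int_0^\infty e^{-st}\beta(t)dt$ and $\psi(\cdot,s+\nu)/D(s)$ have the same coefficients in the basis $\{\phi_j\}$. Evaluating at $x=0$ shows that $K$ has Laplace transform $k_*/\Pi$. On the other hand, $1/\Pi$ is the Laplace transform of the law of $\sum_j\tau_j$. It decays faster than every power on the imaginary axis. Hence $K/k_*$ is the density of $\sum_j\tau_j$ and is smooth on $\R$. Multiplying the transform by $P_I$ proves the statement on $P_I(\partial_t)K$.

Finally, let $\tau'=\sum_{j\ge1}\tau_j$. We have $\mathsf P(\tau'<t)>0$ for every $t>0$, because a far tail of the series has small mean and the finitely many other terms are small with positive probability. Thus $K(t)=k_*\mathsf E[\lambda_0e^{-\lambda_0(t-\tau')};\tau'<t]>0$. \hfill$\Box$

\app{B}{Proof of Lemma \ref{impulse}}
Take $0\le\chi\in C_c^\infty(-1,1)$ with integral $1$. For small $b>0$ set
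$$
\chi_b(t)=\frac1b\chi\Big(\frac{t-t_0}b\Big),\qquad g=\sum_{r=0}^m(-1)^r\gamma_r\chi_b^{(r)},\qquad J=[t_0-b,t_0+b].
$$
The constants below do not depend on $b,v_0,f$. We have $\|g\|_{L^1}\le cb^{-m}$. By (\ref{duh}), the function $\tilde q=v(0,\cdot)$ satisfies
$$
\tilde q(t)-q(t)=\int_{t_0-b}^tK(t-s)g(s)\tilde q(s)\,ds,\qquad t\in J .
$$
All derivatives of $K$ vanish at $0$, so $\sup_{[0,2b]}K\le cb^{2m+1}$. Therefore $\sup_J|\tilde q-q|\le cb^{m+1}\sup_J|\tilde q|$. For small $b$ this gives $\sup_J|\tilde q-q|\le cb^{m+1}\N$, and hence $\int|g|\,|\tilde q-q|\le cb\N$.

Let $\varphi=\beta(T-\cdot)q$. Near $t_0$, its derivatives up to order $m+1$ are $O(\N)$ in $C[0,1]$. By (\ref{duh}) and integration by parts, we have in $C[0,1]$
$$
v(\cdot,T)-v^\circ(\cdot,T)=\int g\varphi+O(b\N)=\sum_{r=0}^m\gamma_r\int\chi_b\varphi^{(r)}+O(b\N)=\gamma[\varphi]+O(b\N).
$$
Choose $b$ small enough. \hfill$\Box$

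\app{C}{Proof of Lemma \ref{contract}}
Let $\mathcal S_T$ be the closure, in the operator norm on $H$, of the set of maps $v_0\mapsto v(\cdot,T)$ with $f=0$ and $g\in C_c^\infty(0,T)$. Concatenating gains shows that $\mathcal S_T\mathcal S_{T'}\subset\mathcal S_{T+T'}$.

Let $Q$ be a real polynomial, and apply Lemma \ref{impulse} with $\gamma[\varphi]=Q(\partial_t)\varphi(T/2)$. It follows that $\mathcal S_T$ contains the operator whose matrix in the basis $\{\phi_j\}$ is
\begin{equation}\label{matrix}
e^{-\lambda_jT}\delta_{jk}+\phi_j(1)\phi_k(0)\,e^{-(\lambda_j+\lambda_k)T/2}\,Q(\lambda_j-\lambda_k).
\end{equation}
The functions $Q(s)e^{-T|s|/4}$ are dense in $C_0(\R)$; this is the simplest case of Bernstein's approximation problem. Indeed, suppose that a finite signed measure $\mathfrak m$ annihilates them. The Fourier transform of $e^{-T|s|/4}\mathfrak m(ds)$ is holomorphic in a strip, and all its derivatives vanish at $0$. So $\mathfrak m=0$.

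Let $\alpha\in\R$. By (\ref{eig}), $\inf_{j\ne k}|\lambda_j-\lambda_k|>0$. Hence there is $h\in C_c(\R)$ with $h(0)=\alpha$ and $h(\lambda_j-\lambda_k)=0$ for $j\ne k$. Since $|\lambda_j-\lambda_k|\le\lambda_j+\lambda_k$, replacing $Q$ by $h$ in (\ref{matrix}) changes the operator by at most
$$
c\,\sup_{s\in\R}\big(|Q(s)-h(s)|e^{-T|s|/4}\big)\sum_{j,k}e^{-(\lambda_j+\lambda_k)T/4}
$$
in norm. This can be made arbitrarily small. With $d_j=\phi_j(0)\phi_j(1)$, we conclude that
$$
{\rm diag}\big(e^{-\lambda_jT}(1+\alpha d_j)\big)\in\mathcal S_T\qquad\mbox{for all }T>0,\ \alpha\in\R .
$$
Multiply $N$ such operators, with time $T/N$ and $\alpha=-1/d_i$, $0\le i<N$. This gives
$$
{\rm diag}\Big(e^{-\lambda_jT}\prod_{i<N}(1-d_j/d_i)\Big)\in\mathcal S_T .
$$
The first $N$ entries vanish. By (\ref{eig}), the $|d_j|$ are bounded above and away from zero. The norm of this operator is therefore at most $c^Ne^{-\lambda_NT}$, which tends to $0$ as $N\to\infty$. \hfill$\Box$

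\app{D}{Proof of Lemma \ref{read}}
Put $t_0=T-\theta$, and extend $f$ by zero to negative times. Write
$$
I_m=\{0,\dots,m-1\},\qquad q_m=P_{I_m}(\partial_t)q,\qquad \Sigma_m=\sum_{j<m}\tau_j,\qquad\Sigma=\sum_{j\ge0}\tau_j .
$$

{\bf Step 1: Uniform bounds on derivatives of the output.} By (\ref{duh}) and Lemma \ref{kernel}, for every finite $I$,
\begin{equation}\label{PIq}
P_I(\partial_t)q(t)=\sum_{k\notin I}\phi_k(0)P_I(-\lambda_k)e^{-\lambda_kt}(v_0,\phi_k)+k_*\,\mathsf E f\Big(t-\sum_{j\notin I}\tau_j\Big).
\end{equation}
We have $|P_I(-\lambda_k)|\le\Pi(\lambda_k)\le ce^{c\sqrt{\lambda_k}}$. Hence the numbers
$$
\varepsilon_N=\sum_{k\ge N}|\phi_k(0)|\,\Pi(\lambda_k)e^{-\lambda_kt_0}
$$
are finite and tend to zero. In particular,
\begin{equation}\label{unif}
|P_I(\partial_t)q(t_0)|\le(\varepsilon_0+k_*)\N\qquad\mbox{for every finite }I .
\end{equation}

{\bf Step 2: Prediction of $q(T)$ from time $t_0$.} Since $q_m'=\lambda_m(q_{m+1}-q_m)$, variation of constants gives, for $t_0\le t\le T$,
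$$
q_m(t)=\mathsf P(\tau_m>t-t_0)\,q_m(t_0)+\mathsf E\big[q_{m+1}(t-\tau_m);\ \tau_m\le t-t_0\big].
$$
Put $e_m=\mathsf P(\Sigma_m\le\theta<\Sigma_{m+1})$, so that $e_m\ge0$ and $\sum_me_m\le1$. Iterating the last identity, starting from $q_0=q$, we get
$$
q(T)-\sum_{m<N}e_mq_m(t_0)=\mathsf E\big[q_N(T-\Sigma_N);\ \Sigma_N\le\theta\big].
$$
Insert (\ref{PIq}) with $I=I_N$, and use the independence of $\Sigma_N$ and $\Sigma-\Sigma_N$. The right side then differs from $k_*\mathsf E[f(T-\Sigma);\Sigma_N\le\theta]$ by at most $\varepsilon_N|v_0|_H$. Also,
$$
\int_{t_0}^TK(T-s)f(s)\,ds=k_*\mathsf E[f(T-\Sigma);\Sigma\le\theta].
$$
Consequently,
\begin{equation}\label{predict}
\Big|q(T)-\sum_{m<N}e_mq_m(t_0)-\int_{t_0}^TK(T-s)f(s)\,ds\Big|\le\big(\varepsilon_N+k_*\mathsf P(\Sigma_N\le\theta<\Sigma)\big)\N .
\end{equation}
The factor on the right tends to zero, because $\Sigma_N\uparrow\Sigma$.

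{\bf Step 3: Cancelling the prediction at bounded cost.} Since $K(\theta)>0$, the functional
$$
\gamma^N[\varphi]=-\sum_{m<N}e_m\,P_{I_m}(\partial_t)\Big(\frac{\varphi}{K(T-\cdot)}\Big)(t_0)
$$
has the form allowed in Lemma \ref{impulse}. Put $h(t)=\beta(T-t)/K(T-t)\in C[0,1]$. The corresponding final state is
$$
V_N=v^\circ(\cdot,T)+\gamma^N[\beta(T-\cdot)q]=v^\circ(\cdot,T)-\sum_{m<N}e_m\,P_{I_m}(\partial_t)(hq)(t_0).
$$
The value of $h(t)$ at $x=0$ is identically $1$. So $V_N(0)=q(T)-\sum_{m<N}e_mq_m(t_0)$, which is the quantity in (\ref{predict}).

We now bound $V_N$ independently of $N$. The function $h$ is holomorphic near $t_0$, so $\|h^{(r)}(t_0)\|_\infty\le c\,r!\,b^{-r}$ for some $b>0$ and all $r$. Leibniz' rule gives
$$
P_I(\partial_t)(hq)=\sum_{J\subset I}\Big(\prod_{j\in J}\lambda_j^{-1}\Big)h^{(|J|)}\,P_{I\setminus J}(\partial_t)q .
$$
Using (\ref{unif}) and $r!=\int_0^\infty s^re^{-s}ds$, we obtain, for every finite $I$,
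$$
\|P_I(\partial_t)(hq)(t_0)\|_\infty\le c\N\sum_{J\ \rm finite}|J|!\prod_{j\in J}\frac1{b\lambda_j}=c\N\int_0^\infty e^{-s}\,\Pi(s/b)\,ds .
$$
The integral is finite by Lemma \ref{kernel}. Since $\sum e_m\le1$, it follows that $|V_N|_H\le M_0\N$, with $M_0$ independent of $N$.

Given $\delta$, choose $N$ so that the factor in (\ref{predict}) is at most $\delta/2$. Then apply Lemma \ref{impulse} to $\gamma^N$ with accuracy $\min\{1,\delta/2\}$. Both claims follow, with $M=M_0+1$. \hfill$\Box$

\app{E}{Proof of Theorem \ref{main}}

{\bf Step 1: The gain on one period.} Let $0<\theta<T/2$ and $\varepsilon>0$. We claim that there is $G\ge1$ such that, for every $\delta>0$, some $g\in C_c^\infty(0,T)$ gives
\begin{equation}\label{both}
|v(\cdot,T)|_H\le\varepsilon|v_0|_H+G\|f\|_\infty,\qquad
\Big|v(0,T)-\int_{T-\theta}^TK(T-s)f(s)\,ds\Big|\le\delta\N .
\end{equation}
Take $M$ from Lemma \ref{read} for an interval of length $T/2$. By Lemma \ref{contract}, linearity and (\ref{apriori}), a gain on $(0,T/2)$ achieves
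$$
|v(\cdot,T/2)|_H\le(\varepsilon/M)|v_0|_H+c_1\|f\|_\infty
$$
for some $c_1$. Set $G=M(1+c_1)$. On $(T/2,T)$, use the gain of Lemma \ref{read} with accuracy $\delta/(1+c_1+\varepsilon/M)$. This proves (\ref{both}).

{\bf Step 2: Noise estimates.} Let $\rho_k(t)=\rho(kT+t)/\rho(kT)$, and set
$$
R_k=\sup_{s,t\in[0,T]}\frac{\rho_k(t)}{\rho_k(s)}\ge1,\qquad
O_k=\sup_{T-\theta\le s\le T}\Big|\frac{\rho_k(T)}{\rho_k(s)}-1\Big| .
$$
Every real power of $\rho_k$ is an exponential martingale times a process that is bounded on $[0,T]$ by a constant. Since $R_k\le\sup\rho_k\cdot\sup\rho_k^{-1}$, Doob's inequality bounds each moment of $R_k$, conditionally on $\F_{kT}$. Moreover,
$$
O_k\le R_k\sup_{T-\theta\le s\le T}|\log\rho_k(T)-\log\rho_k(s)| .
$$
The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities now give a constant $\bar c=\bar c(\bar\sigma,p,\nu,T)$ such that
\begin{equation}\label{noise}
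\E[R_k^p\,|\,\F_{kT}]^{1/p}\le\bar c,\qquad \E[O_k^p\,|\,\F_{kT}]^{1/p}\le\bar c\sqrt\theta .
\end{equation}

{\bf Step 3: The recursion.} The pair $(e^{AT},Ce^{AT})$ is observable, so there is $L_0\in\R^n$ such that $A_0=e^{AT}-L_0Ce^{AT}$ is nilpotent. Put $\kappa=e^{-\mu T}/3$, and choose a norm $|\cdot|_*$ on $\R^n$ in which $A_0$ has operator norm at most $\kappa$. Set
$$
m_\theta=\int_0^\theta K(s)\,ds>0,\qquad L=L_0/m_\theta ,
$$
and extend a gain satisfying (\ref{both}) periodically. The parameters $\theta,\varepsilon,\delta$ are fixed in Step 4.

Write $y_k=y(\cdot,kT)$ and $\eta_k=\eta(kT)$. The function $y(\cdot,kT+t)/\rho_k(t)$ solves (\ref{det}) with $v_0=y_k$ and $f(s)=Ce^{As}\eta_k/\rho_k(s)$. With $Y_{k+1}=y(0,(k+1)T)$, the observer update reads
$$
\eta_{k+1}=A_0\eta_k-L_0\big(Y_{k+1}/m_\theta-Ce^{AT}\eta_k\big).
$$
By (\ref{both}), $Y_{k+1}/m_\theta$ differs by at most $\rho_k(T)\delta\N/m_\theta$ from
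$$
\int_{T-\theta}^T\frac{K(T-s)}{m_\theta}\,\frac{\rho_k(T)}{\rho_k(s)}\,Ce^{As}\eta_k\,ds .
$$
The weight $K(T-s)/m_\theta$ is a probability density on $[T-\theta,T]$. Hence there is $c_0\ge1$, depending only on $A,C,T,L_0$ and $|\cdot|_*$, such that
\begin{align}
|y_{k+1}|_H&\le R_k\big(\varepsilon|y_k|_H+c_0G|\eta_k|_*\big),\label{rec1}\\
|\eta_{k+1}|_*&\le\big(\kappa+c_0(O_k+\theta)\big)|\eta_k|_*+\frac{c_0\delta}{m_\theta}R_k\big(|y_k|_H+|\eta_k|_*\big).\label{rec2}
\end{align}

{\bf Step 4: Choice of parameters.} First choose $\theta<T/2$ with $c_0(\bar c\sqrt\theta+\theta)\le\kappa$, and put $\varepsilon=\kappa/(2\bar c)$. This determines $G$. Then put
$$
\alpha=\min\{1,\varepsilon/(c_0G)\},\qquad\delta=\varepsilon\alpha m_\theta/c_0 ,
$$
which determines $g$. Let $Z_k=|\eta_k|_*+\alpha|y_k|_H$. By (\ref{rec1}), $\alpha|y_{k+1}|_H\le\varepsilon R_kZ_k$. The last term of (\ref{rec2}) has the same bound. Thus
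$$
Z_{k+1}\le\big(\kappa+c_0(O_k+\theta)+2\varepsilon R_k\big)Z_k .
$$
By (\ref{noise}) and Minkowski's inequality,
$$
\E[Z_{k+1}^p\,|\,\F_{kT}]\le(3\kappa)^pZ_k^p=e^{-p\mu T}Z_k^p .
$$
Since $u+w=g\,y(0,\cdot)+C\eta$, estimate (\ref{apriori}) gives
$$
X(s)+|u(s)+w(s)|\le cR_kZ_k,\qquad kT\le s<(k+1)T .
$$
Summing the conditional $L^p$ norms over $k\ge\lfloor t/T\rfloor$ proves (\ref{moment}).

Let $0<\mu'<\mu$. By (\ref{moment}), the series $\sum_ke^{p\mu'kT}X^*(kT)^p$ has finite conditional expectation given $\F_0$, so it converges almost surely. Since $X^*$ is nonincreasing, letting $\mu'\uparrow\mu$ gives (\ref{as}). \hfill$\Box$

\app{F}{Proof of Theorem \ref{universal}}
For each integer $m\ge1$, take the controller and the constant $\Gamma_m$ of Theorem \ref{main} for $(\bar\sigma,p,\mu)=(m,m,2m)$, all with the same $T$. Choose multiples $0=t_1<t_2<\cdots$ of $T$ such that
$$
\Gamma_{m+1}\le e^{m(t_{m+1}-t_m)} ,
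$$
and use the gains of the $m$th controller on $(t_m,t_{m+1}]$.

Fix $\bar\sigma,p,\mu$ and an integer $m_0\ge\max\{\bar\sigma,p,\mu\}$. Write $\|\cdot\|_p=\E[|\cdot|^p\,|\,\F_0]^{1/p}$ and $z_m=\Gamma_m\|X(t_m)\|_p$. For $m\ge m_0$, apply (\ref{moment}) from the initial time $t_m$, and then Jensen's inequality. We obtain
$$
z_{m+1}\le\Gamma_{m+1}e^{-2m(t_{m+1}-t_m)}z_m\le e^{-\mu(t_{m+1}-t_m)}z_m
$$
and
$$
\Big\|\sup_{t\le s<t_{m+1}}\big(X(s)+|u(s)+w(s)|\big)\Big\|_p\le e^{-\mu(t-t_m)}z_m,\qquad t_m\le t<t_{m+1}.
$$
By (\ref{apriori}) and (\ref{noise}), the finitely many periods before $t_{m_0}$ contribute a finite factor, uniformly over $|\sigma|\le\bar\sigma$. Summing over $m$, with $t_{m+1}-t_m\ge T$, gives (\ref{moment}). As in Appendix E, (\ref{as}) follows, now for every $\mu$. \hfill$\Box$

\app{G}{Proof of Theorem \ref{lti}}
Let $U(t)y_0$ be the solution of (\ref{plant}), (\ref{conv}) with $\sigma=0$ and $w=0$. For constant $\sigma$, the mild form of (\ref{plant}) is
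$$
y(\cdot,t)=e^{\nu t}S(t)y_0+\sigma\int_0^te^{\nu(t-r)}S(t-r)y(\cdot,r)\,dB(r)+\int_0^te^{\nu(t-r)}\beta(t-r)u(r)\,dr .
$$
Inserting this in (\ref{conv}) gives a scalar convolution equation for $u$. Its kernel has norm less than one in $L^1(e^{-st}dt)$ for large $s$. Solving it by the Neumann series shows that $U$ is strongly continuous and exponentially bounded. Together with the stochastic Fubini theorem, it also gives
\begin{equation}\label{mild}
y(\cdot,t)=U(t)y_0+\sigma\int_0^tU(t-r)y(\cdot,r)\,dB(r).
\end{equation}
This equation has a unique solution, whose second moment is locally bounded.

Assume that $\int_0^\infty\E|y(\cdot,t)|_H^2dt<\infty$ for every deterministic $y_0\in H$. We derive a contradiction for large $|\sigma|$.

{\bf Step 1: A small-gain inequality.} Since $U(t)y_0=\E y(\cdot,t)$, the closed graph theorem shows that $y_0\mapsto U(\cdot)y_0$ is bounded from $H$ to $L^2(0,\infty;H)$. So $R(s)=\int_0^\infty e^{-st}U(t)dt$, defined strongly, is a bounded operator that depends analytically on $s>0$.

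For a bounded operator $Q$ on $H$, let $\mathcal I(Q)=\int_0^\infty\E|Qy(\cdot,t)|_H^2dt$. By (\ref{mild}), It\^o's isometry and the Cauchy--Schwarz inequality,
\begin{align*}
\mathcal I(Q)&=\int_0^\infty|QU(t)y_0|_H^2dt+\sigma^2\int_0^\infty\E\int_0^\infty|QU(t)y(\cdot,r)|_H^2\,dt\,dr\\
&\ge2s|QR(s)y_0|_H^2+2s\sigma^2\,\mathcal I(QR(s)).
\end{align*}
Iteration gives $\sum_{k\ge0}(2s\sigma^2)^k|R(s)^{k+1}y_0|_H^2<\infty$ for all $y_0$. Apply this to the real and imaginary parts of an eigenvector. Every complex eigenvalue $\varrho$ of $R(s)$ then satisfies
\begin{equation}\label{gain}
2s\sigma^2|\varrho|^2<1 .
\end{equation}

{\bf Step 2: A zero-free disc.} On $\mathcal D=\{\varphi\in H^2(0,1):\varphi'(0)=0\}$ define, for large $s$,
$$
\Lambda_s^0\varphi=\varphi'(1)-\sum_i\big(J_i+\widehat k_i(s)\big)\varphi(x_i),
$$
where $\widehat k_i$ is the Laplace transform of $k_i$. The coefficients are bounded as $s\to\infty$. Hence (\ref{asym}) gives, uniformly for complex $|\zeta|\le1$,
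\begin{equation}\label{infty}
\Lambda_{r^2}^0\psi(\cdot,(r+\zeta)^2)=\tfrac12re^r\big(e^\zeta+o(1)\big),\qquad r\to\infty .
\end{equation}
For large $s$, the function $\varphi=R(s)y_0$ belongs to $\mathcal D$ and satisfies $s\varphi-\varphi''-a\varphi=y_0$ and $\Lambda_s^0\varphi=0$. Put $\Lambda_s=\Lambda_s^0/\Lambda_s^0\psi(\cdot,s)$. Then
\begin{equation}\label{ident}
\varphi-R(s)(s\varphi-\varphi''-a\varphi)=(\Lambda_s\varphi)\,\psi(\cdot,s)\qquad\mbox{for all }\varphi\in\mathcal D .
\end{equation}
Indeed, the left side lies in $\mathcal D$ and solves the homogeneous equation, so it is a multiple of $\psi(\cdot,s)$. Applying $\Lambda_s^0$ identifies the multiple.

For every $s>0$, define $\Lambda_s\varphi$ as the inner product of the left side of (\ref{ident}) with $\psi(\cdot,s)/|\psi(\cdot,s)|_H^2$. This is real analytic in $s$ and agrees with the previous definition for large $s$. By analytic continuation, (\ref{ident}) holds for all $s>0$. For the same reason, $\Lambda_s$ vanishes on the common kernel of the independent functionals $\varphi'(1),\varphi(x_0),\dots,\varphi(x_m)$. It is therefore a combination of them, with real coefficients that are continuous in $s$.

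Extend $\Lambda_s$ complex linearly, and put $F_s(z)=\Lambda_s\psi(\cdot,z)$. Take $\varphi=\psi(\cdot,z)$ in (\ref{ident}). This shows that $F_s(s)=1$, and that $(s-z)^{-1}$ is an eigenvalue of $R(s)$ whenever $F_s(z)=0$. By (\ref{gain}),
\begin{equation}\label{disc}
F_s(z)\ne0\qquad\mbox{whenever }s>0\mbox{ and }|z-s|^2\le2\sigma^2s .
\end{equation}

{\bf Step 3: Two facts that do not involve the controller.} Adding unused sensors if necessary, assume that $x_0=0$ and $x_m=1$. Let $\Delta=\frac13\min_i(x_{i+1}-x_i)$. Let $V$ be the complex span of the entire functions $\psi_x(1,\cdot),\psi(x_0,\cdot),\dots,\psi(x_m,\cdot)$. It contains every $F_s$. For $F\in V$ with $F(r^2)\ne0$, put
$$
\ell(F,r)=2rF'(r^2)/F(r^2).
$$

(i) {\it There is $r_0\ge1$ such that, if $F\in V$, $r\ge r_0$, and $F((r+\zeta)^2)\ne0$ for $|\zeta|\le r_0$, then $|\ell(F,r)-x_i|<\Delta$ for some $i$.}

Otherwise, for each integer $k\ge1$ there is a counterexample $(F^{(k)},r_{(k)})$ with $r_0=k$. Let $W(\zeta)=\psi_x(1,\zeta^2)/\psi(1,\zeta^2)$. By (\ref{asym}), $W(\zeta)=\zeta+O(1)$ for large $\zeta$ with $|\arg\zeta|\le\pi/4$. Cauchy's estimate then shows that $W(r+\zeta)-W(r)\to\zeta$ as $r\to\infty$. Hence, locally uniformly in $\zeta\in\mathbb C$,
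$$
\frac{\psi(x_i,(r+\zeta)^2)}{\psi(x_i,r^2)}\to e^{x_i\zeta},\qquad
\frac{\psi_x(1,(r+\zeta)^2)-W(r)\psi(1,(r+\zeta)^2)}{\psi(1,r^2)}\to\zeta e^\zeta .
$$
Write $F^{(k)}((r_{(k)}+\zeta)^2)$ as a combination of the $m+2$ functions on the left, with $r=r_{(k)}$, and rescale so that the coefficient vector has length one. A subsequence converges locally uniformly to a nonzero combination of $e^{x_0\zeta},\dots,e^{x_m\zeta},\zeta e^\zeta$. By Hurwitz's theorem, the limit has no zero. Being of exponential type, it is a constant multiple of $e^{\alpha\zeta}$. Linear independence of exponential monomials forces $\alpha=x_i$ for some $i$. Then $\ell(F^{(k)},r_{(k)})\to x_i$ along the subsequence, a contradiction.

(ii) {\it There is $r_1>0$ such that $|\ell(F,r_0)|<\Delta$ whenever $F\in V$ has no zero in $|z|\le r_1$.}

Otherwise, take counterexamples with radii tending to infinity, and normalize them in the finite-dimensional space $V$. A subsequence converges to a nonzero $F\in V$, which has no zero by Hurwitz's theorem. Since $F$ has order at most $1/2$, it is constant. So $\ell(F,r_0)=0$, a contradiction.

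{\bf Step 4: Conclusion.} Define $\sigma_*$ by
$$
\sqrt2\,\sigma_*=\max\{3r_0,\ r_0+r_1/r_0\}.
$$
It depends only on $a$ and the sensor positions. Let $|\sigma|\ge\sigma_*$. For $r\ge r_0$ and $|\zeta|\le r_0$, we have
$$
|(r+\zeta)^2-r^2|\le3r_0r\le\sqrt2\,|\sigma|r .
$$
By (\ref{disc}) and (i), the continuous function $r\mapsto\ell(F_{r^2},r)$ maps $[r_0,\infty)$ into the union of the disjoint discs of radius $\Delta$ centred at the $x_i$. It therefore stays in one of them.

For $s=r_0^2$, the disc in (\ref{disc}) contains $\{|z|\le r_1\}$. By (ii), the function starts in the disc centred at $0$. By (\ref{infty}), however, it tends to $1$ as $r\to\infty$. This contradiction proves the theorem. \hfill$\Box$

\end{document}
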